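\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\gap}{gap}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof that Constrained Stochastic\\ Spectral Preconditioning Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Oikonomidis, Quan, Antonakopoulos, Silveti-Falls, Cevher and Patrinos, a convergence rate for a proximal extension of Muon and Scion under nonconvex constraints and heavy-tailed noise. Writing their stationarity measure as a Fenchel--Young gap reduces the descent analysis to one identity. Measuring the momentum error with a smoothed norm reduces the noise analysis to one Taylor expansion. Neither subdifferential calculus nor a martingale inequality is needed. We recover the full theorem, with smaller constants and fewer hypotheses.
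\end{abstract}

\paragraph{AMS Subject Classification:} 65K05 $\cdot$ 90C15 $\cdot$ 90C26

\tableofcontents

\section{Introduction}

Normalized, sign and spectral gradient methods pass a momentum estimate of the gradient through a bounded nonlinear map. Their steps are therefore short however large the noise is, which makes them suitable for gradient noise of infinite variance.

Oikonomidis et al.\ \cite{source} showed that this robustness survives the addition of a nonconvex regularizer or constraint, if the proximal step is taken in the geometry of the preconditioner. Their main result \cite[Theorem 4.3]{source} concerns noise with a finite moment of order $p\in(1,2]$. It states that the average of a Bregman stationarity gap over $K+1$ iterations is $O((K+1)^{-(p-1)/(2p)})$ in expectation, for parameters that depend on neither $p$ nor the constants of the problem.

The proof in \cite{source} rests on five auxiliary results: a proposition on the optimality conditions of the proximal step, two successive descent lemmas, a quoted martingale inequality of von Bahr--Esseen type, and a lemma that unrolls the momentum recursion and estimates the resulting sums. Here we derive the theorem from two short lemmas, each of which looks at a single iteration.

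\paragraph{Contributions}
\begin{itemize}
\item We split the gap into four terms, which correspond to the backward step, the forward step, the smoothness of the objective and the momentum error. Each is bounded in one line (Lemma~\ref{lem:descent}).

\item We measure the momentum error $e$ by $\sqrt{\tau^2+\|e\|^2}-\tau$. This function is convex, Lipschitz and smooth, and these three properties handle the three terms of the error recursion (Lemma~\ref{lem:momentum}). The only $p$-th moment in the argument is that of a single noise sample.

\item One choice of $\tau$ gives the theorem of \cite{source} (Theorem~\ref{thm:main}). As a by-product, another choice improves the exponent to $\min\{1/4,(p-1)/2\}$, with a constant that depends on the strong convexity modulus of the reference function (Proposition~\ref{prop:faster}).
\end{itemize}

\subsection{Related work}

\paragraph{Proximal preconditioned methods}
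The deterministic form of the algorithm is the anisotropic proximal gradient method of \cite{laude}. The stochastic method and its gap are due to \cite{source}, which contains the only proof of the theorem that we know. From that proof we keep the bound on the step length and the use of the old iterate as a competitor in the proximal subproblem. Kovalev \cite{kovalev} analyzed a related trust-region method for convex regularizers and bounded variance; comparing the momentum with the gradient at the new iterate, as we do, follows that work. The identity between Bregman divergences and Fenchel--Young gaps is classical, see for instance \cite{blondel}. Such gaps also serve as certificates for proximal forms of Lion-$\mathcal K$ and Muon in \cite{aubin}.

\paragraph{Momentum under heavy-tailed noise}
The division of the analysis into a descent estimate and a bound on the momentum error follows Cutkosky and Mehta \cite{cutkosky}. Under heavy tails, the error is usually expanded into a weighted sum of past noise and bounded by a martingale inequality \cite{hubler,liu,source,zhang}. The closest precedent for Lemma~\ref{lem:momentum} is the work of He, Lu, Sun and Deng \cite{he}, who treat unconstrained problems through a one-step recursion for $\|e\|^p$. That function is not Lipschitz, and for $p<2$ neither is its gradient. It therefore calls for a dedicated expansion inequality, and for further estimates to absorb the drift of the gradient and to return to $\|e\|$. The function we use instead is the familiar pseudo-Huber loss \cite{charbonnier}. Smoothed Lyapunov functions are an established tool in stochastic approximation \cite{chen}, and the Huber loss appears in the analysis of nonlinear SGD with heavy-tailed noise in \cite{armacki}.

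\subsection{Notation}

We follow the notation of \cite{source}. The space $E$ is an arbitrary Euclidean space, so vector, matrix and layerwise variables are all covered. For $\phi:E\to\bR\cup\{+\infty\}$ and $\gamma>0$ we write $(\gamma\star\phi)(x)=\gamma\phi(x/\gamma)$ and $\phi^*(y)=\sup_x\{\langle y,x\rangle-\phi(x)\}$. The Bregman divergence of a differentiable function $h$ is $D_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$, and $\partial$ is the limiting subdifferential.

\section{Problem formulation and stationarity measure}

We consider the problem
\begin{equation}\tag{P}
\min_{x\in E}\ F(x):=f(x)+g(x)
\end{equation}
together with a reference function $\phi$, under the following standing assumption.

\begin{assumption}\label{ass:data}
The function $f:E\to\bR$ has an $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous (lsc), and $F_\star:=\inf F>-\infty$. The function $\phi$ is proper, lsc and $\mu$-strongly convex with $\mu>0$, and $D:=\sup_{x\in\dom\phi}\|x\|\in(0,\infty)$.
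\end{assumption}

These conditions are among those of \cite[Theorem 4.3]{source}. There, $g$ is also prox-bounded, and $\phi$ is also even, nonnegative, zero at the origin and essentially smooth. Our estimates do not use these additional properties.

By strong convexity, $\phi^*$ is finite and differentiable on $E$, its gradient is $(1/\mu)$-Lipschitz, and the supremum defining $\phi^*(y)$ is attained at $\nabla\phi^*(y)$ \cite[Theorems 4.20 and 5.26]{beck}. That is,
\begin{equation}\label{eq:fenchel}
\nabla\phi^*(y)\in\dom\phi,\qquad \phi^*(y)=\langle y,\nabla\phi^*(y)\rangle-\phi(\nabla\phi^*(y)).
\end{equation}

Given $x^0\in\dom g$, a stepsize $\gamma>0$ and directions $d^k\in E$, the algorithm alternates a forward and a backward step:
\begin{equation}\label{eq:update}
y^k=x^k-\gamma\nabla\phi^*(d^k),\qquad
x^{k+1}\in\argmin_{x\in E}\ g(x)+(\gamma\star\phi)(x-y^k).
\end{equation}
The function being minimized is lsc, finite at $x^k$, and $+\infty$ outside a bounded set. Hence minimizers exist, and each of them satisfies $x^{k+1}\in\dom g$ and
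\[
v^k:=(x^{k+1}-y^k)/\gamma\in\dom\phi .
\]

\paragraph{The gap}
Stationarity is measured in \cite{source} by $D_{\phi^*}(\nabla f(x^{k+1}),-\widetilde\nabla g(x^{k+1}))$. Here $\widetilde\nabla g(x^{k+1}):=-\nabla\phi(v^k)$ is the subgradient selected by the backward step, so that $v^k=\nabla\phi^*(-\widetilde\nabla g(x^{k+1}))$. For any $a,b\in E$ and $v=\nabla\phi^*(b)$, \eqref{eq:fenchel} gives
\[
D_{\phi^*}(a,b)=\phi^*(a)-\bigl(\langle b,v\rangle-\phi(v)\bigr)-\langle v,a-b\rangle=\phi^*(a)+\phi(v)-\langle a,v\rangle .
\]
The measure of \cite{source} is therefore equal to the Fenchel--Young gap
\begin{equation}\label{eq:gap}
\gap(x^{k+1}):=\phi^*(\nabla f(x^{k+1}))+\phi(v^k)-\langle\nabla f(x^{k+1}),v^k\rangle\ \ge 0,
\end{equation}
which we take as the definition.

\begin{remark}[Boundary points]
The Bregman form presupposes that $v^k\in\intr\dom\phi$. This is automatic if $\dom\phi$ is open, as for the logarithmic barriers of \cite{source}, but it can fail otherwise. Take $\phi(x)=1-\sqrt{1-x^2}$ on $[-1,1]$, $\gamma=1$ and $y^k=0$, with $g(x)=2\sqrt{1-x}$ for $x\le1$ and $g(x)=-\min\{1,\sqrt{x-1}\}$ for $x>1$. Then $x^{k+1}=1$ and $\partial g(1)=\emptyset$. Formula \eqref{eq:gap} is always defined, and it agrees with the Bregman form whenever the latter is.
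\end{remark}

\section{Convergence in the stochastic setting}

The directions are now given by Polyak momentum with parameter $\alpha\in(0,1]$:
\begin{equation}\label{eq:momentum}
d^0=\nabla f(x^0,\xi^0),\qquad d^k=\alpha\nabla f(x^k,\xi^k)+(1-\alpha)d^{k-1}\quad(k\ge1).
\end{equation}
As usual, the $\xi^k$ are independent copies of a random variable $\xi$, and the minimizer in \eqref{eq:update} is selected so that $x^{k+1}$ is a measurable function of $\xi^0,\dots,\xi^k$.

\begin{assumption}\label{ass:noise}
There are $\sigma\ge0$ and $p\in(1,2]$ such that, for every $x\in E$,
\[
\expec[\nabla f(x,\xi)]=\nabla f(x),\qquad \expec\bigl[\|\nabla f(x,\xi)-\nabla f(x)\|^p\bigr]\le\sigma^p .
\]
\end{assumption}

We can now state the main result. Its last assertion is \cite[Theorem 4.3]{source}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:noise}, for all $\gamma>0$, $\alpha\in(0,1]$ and $K\ge0$, the iterates of \eqref{eq:update} and \eqref{eq:momentum} satisfy
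\begin{equation}\label{eq:main}
\begin{aligned}
\frac1{K+1}\sum_{k=0}^K\expec[\gap(x^{k+1})]
&\le\frac{F(x^0)-F_\star}{\gamma(K+1)}+2\gamma LD^2\\
&\quad+\frac{2D\sigma}{\alpha(K+1)}+\frac{4\gamma LD^2}{\alpha}+6D\sigma\alpha^{\frac{p-1}{p}} .
\end{aligned}
\end{equation}
In particular, for $\alpha=(K+1)^{-1/2}$ and $\gamma=\bar\gamma(K+1)^{-3/4}$ with any $\bar\gamma>0$,
\[
\frac1{K+1}\sum_{k=0}^K\expec[\gap(x^{k+1})]=O\Bigl((K+1)^{-\min\left\{\frac14,\frac{p-1}{2p}\right\}}\Bigr).
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. For these parameters, the explicit bound of \cite[Appendix D.3]{source} consists of the same five terms, with coefficients $1,6,4,8,8(2/p)^{1/p}$ where \eqref{eq:main} has $1,2,2,4,6$. Neither bound involves $\mu$. This matters because $\mu$ is small when $\nabla\phi^*$ approximates the matrix sign. If we allow the constant to depend on $\mu$, the same two lemmas give a better exponent.

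\begin{proposition}\label{prop:faster}
Under Assumptions~\ref{ass:data} and~\ref{ass:noise}, with $\alpha=(K+1)^{-1/2}$ and $\gamma=\bar\gamma(K+1)^{-3/4}$,
\[
\frac1{K+1}\sum_{k=0}^K\expec[\gap(x^{k+1})]=O\Bigl((K+1)^{-\frac14}+\mu^{1-p}(K+1)^{-\frac{p-1}{2}}\Bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:faster}. For a fixed $\phi$, the rate $(K+1)^{-1/4}$ thus holds for all $p\ge3/2$, and not only for $p=2$. This is a statement about the gap, which is at most quadratic in $\nabla f+\widetilde\nabla g$. We do not claim the same rate for the norm of that vector.

\begin{remark}[Comparison of the proofs]
The argument in \cite{source} expands $f$ at $x^k$ and expresses the step through $\widetilde\nabla g(x^{k+1})$. A second lemma then replaces $d^k$ by $\nabla f(x^k)$, and that by $\nabla f(x^{k+1})$, until the Bregman divergence appears. We start from \eqref{eq:gap} and expand $f$ at $x^{k+1}$, so no subgradient and no replacement is needed. On the stochastic side, the norm is Lipschitz but not smooth, while its square is smooth but may have infinite expectation. The martingale inequality in \cite{source} gets around this by working with $p$-th powers of sums. Smoothing the norm costs only an additive $\tau$ and gives both properties at once, so the noise can be averaged out one sample at a time.
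\end{remark}

\appendix

\section{Analysis of the momentum method}\label{app:main}

Throughout, $e^k:=d^k-\nabla f(x^{k+1})$ denotes the momentum error.

\subsection{The descent step}

\begin{lemma}\label{lem:descent}
For any direction $d^k$, the step \eqref{eq:update} satisfies $\|x^{k+1}-x^k\|\le2\gamma D$ and
\[
\gap(x^{k+1})\le\frac{F(x^k)-F(x^{k+1})}{\gamma}+2\gamma LD^2+\min\Bigl\{2D\|e^k\|,\frac{\|e^k\|^2}{\mu}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $a=\nabla f(x^{k+1})$, $u=\nabla\phi^*(d^k)$, $v=v^k$ and $w=\nabla\phi^*(a)$. The points $u,v,w$ lie in $\dom\phi$, so they have norm at most $D$. As $x^k=y^k+\gamma u$ and $x^{k+1}=y^k+\gamma v$, the first claim follows. Substituting $\phi^*(a)=\langle a,w\rangle-\phi(w)$ in \eqref{eq:gap} and regrouping,
\[
\gap(x^{k+1})=\bigl[\phi(v)-\phi(u)\bigr]+\bigl[\phi(u)-\phi(w)-\langle d^k,u-w\rangle\bigr]+\langle a,u-v\rangle+\langle e^k,u-w\rangle .
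\]
We bound the four terms in order.
\begin{enumerate}
\item The first is at most $(g(x^k)-g(x^{k+1}))/\gamma$, by comparing the minimizer $x^{k+1}$ with $x^k$ in \eqref{eq:update}.
\item The second is at most $0$, because $u$ maximizes $\langle d^k,\cdot\rangle-\phi$.
\item The third is at most $(f(x^k)-f(x^{k+1}))/\gamma+2\gamma LD^2$, because $\nabla f$ is $L$-Lipschitz and hence
$\langle a,x^k-x^{k+1}\rangle\le f(x^k)-f(x^{k+1})+\tfrac L2\|x^k-x^{k+1}\|^2$.
\item The fourth is at most $\|e^k\|\,\|u-w\|$, and $\|u-w\|\le\min\{2D,\|e^k\|/\mu\}$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The momentum error}

\begin{lemma}\label{lem:momentum}
Let $\tau>0$ and $\psi(z):=\sqrt{\tau^2+\|z\|^2}-\tau$. In the setting of Theorem~\ref{thm:main},
\[
\frac1{K+1}\sum_{k=0}^K\expec[\psi(e^k)]\le\frac{\sigma}{\alpha(K+1)}+\frac{2\gamma LD}{\alpha}+2\sigma^p\Bigl(\frac\alpha\tau\Bigr)^{p-1}.
\]
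\end{lemma}

\begin{proof}
With $r=\sqrt{\tau^2+\|z\|^2}$ we have $\nabla\psi(z)=z/r$ and $\nabla^2\psi(z)=(I-zz^\top/r^2)/r$. So $\psi$ is convex and $1$-Lipschitz, with $\psi(0)=0$ and $\nabla^2\psi\preceq I/\tau$. Since $\min\{t,t^2\}\le t^p$ for $t=\|h\|/\tau$, it follows that
\begin{equation}\label{eq:taylor}
\psi(z+h)-\psi(z)-\langle\nabla\psi(z),h\rangle\le\min\Bigl\{2\|h\|,\frac{\|h\|^2}{2\tau}\Bigr\}\le2\tau^{1-p}\|h\|^p .
\end{equation}

Let $\zeta^k=\nabla f(x^k,\xi^k)-\nabla f(x^k)$ and $\delta^k=\nabla f(x^k)-\nabla f(x^{k+1})$. Then $\|\delta^k\|\le2\gamma LD$ by Lemma~\ref{lem:descent}, and \eqref{eq:momentum} reads
\[
e^0=\zeta^0+\delta^0,\qquad e^k=(1-\alpha)e^{k-1}+\alpha\zeta^k+\delta^k\quad(k\ge1).
\]
For $k\ge1$, we remove $\delta^k$ by Lipschitz continuity, expand in $h=\alpha\zeta^k$ at $z=(1-\alpha)e^{k-1}$ by \eqref{eq:taylor}, and use $\psi(z)\le(1-\alpha)\psi(e^{k-1})$, which holds by convexity. This gives
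\[
\psi(e^k)\le(1-\alpha)\psi(e^{k-1})+\alpha\langle\nabla\psi(z),\zeta^k\rangle+2\tau^{1-p}\alpha^p\|\zeta^k\|^p+2\gamma LD .
\]
Both $x^k$ and the bounded vector $\nabla\psi(z)$ are determined by $\xi^0,\dots,\xi^{k-1}$. By Assumption~\ref{ass:noise}, the inner product therefore has mean zero, and
\[
\expec[\psi(e^k)]\le(1-\alpha)\expec[\psi(e^{k-1})]+c,\qquad c:=2\gamma LD+2\tau^{1-p}\alpha^p\sigma^p .
\]
Since $\expec[\psi(e^0)]\le\expec[\|e^0\|]\le\sigma+c$, induction gives $\expec[\psi(e^k)]\le(1-\alpha)^k\sigma+c/\alpha$. Averaging over $k$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Average Lemma~\ref{lem:descent} over $k=0,\dots,K$, and use $F(x^{K+1})\ge F_\star$ and $\|e^k\|\le\tau+\psi(e^k)$. Taking expectations and applying Lemma~\ref{lem:momentum}, we find that for every $\tau>0$ the left side of \eqref{eq:main} is at most
\[
\frac{F(x^0)-F_\star}{\gamma(K+1)}+2\gamma LD^2+2D\left[\frac{\sigma}{\alpha(K+1)}+\frac{2\gamma LD}{\alpha}+\tau+2\sigma^p\Bigl(\frac\alpha\tau\Bigr)^{p-1}\right].
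\]
If $\sigma>0$, take $\tau=\sigma\alpha^{(p-1)/p}$, for which the last two terms in the bracket add up to $3\tau$. If $\sigma=0$, let $\tau\to0$. This proves \eqref{eq:main}. For the stated $\alpha$ and $\gamma$, its five terms decay in $K+1$ with exponents $\frac14,\frac34,\frac12,\frac14$ and $\frac{p-1}{2p}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:faster}}\label{app:faster}

\begin{proof}
Take $\tau=\mu D$ instead. Then
\[
4D\psi(z)=\frac{4D\|z\|^2}{\tau+\sqrt{\tau^2+\|z\|^2}}\ge\frac{4D\|z\|^2}{2\tau+\|z\|}\ge\min\Bigl\{2D\|z\|,\frac{\|z\|^2}{\mu}\Bigr\}.
\]
Combining the two lemmas as before, the left side of \eqref{eq:main} is at most
\[
\frac{F(x^0)-F_\star}{\gamma(K+1)}+2\gamma LD^2+4D\left[\frac{\sigma}{\alpha(K+1)}+\frac{2\gamma LD}{\alpha}+2\sigma^p\Bigl(\frac{\alpha}{\mu D}\Bigr)^{p-1}\right].
\]
Substituting the values of $\alpha$ and $\gamma$ gives the stated rate.
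\end{proof}

\end{document}
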